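# A Restart Proof of Convergence for the Preconditioned Stochastic Gradient Method

Claude

*Autonomous unpublished manuscript*

*Abstract*—Jiang, Huang, Wilford and Yu proved that the preconditioned stochastic gradient method (PSGM) converges in mean and in mean square to the theoretical best approximation. We give a short proof of both statements under the same hypotheses. A second run of the method is started at the best approximation at a late time and is given the same samples. The two runs merge because the step sizes have an infinite sum. The second run stays near its starting point because their squares have a finite sum. The proof needs no covariance recursion, no growth bound for the stochastic gradient, and no convergence lemma for recursive inequalities or supermartingales.

## I. INTRODUCTION

Channel equalization and the estimation of camera response functions both require fitting an unknown function to a stream of samples. For such problems, Jiang, Huang, Wilford and Yu [1] proposed a stochastic gradient iteration whose preconditioner also carries a smoothness constraint. Their main result, [1, Theorem 2], gives mean-square convergence for all sufficiently small step sizes $\mu_k$ with $\sum\mu_k=\infty$ and $\sum\mu_k^2<\infty$. Conditions of this kind go back to Robbins and Monro [2].

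Two difficulties account for most of the five lemmas in [1]. First, the random matrix and the random right-hand side come from the same samples, so squaring the error produces mixed terms. Second, after these terms are estimated, one is left with an inequality of the form

$$v_k\le(1-c\mu_k)v_{k-1}+c'\mu_k^2, \tag{1}$$

and a further argument is needed to deduce that $v_k\to0$.

### A. Main contributions of this paper

We remove both difficulties with one construction: the iteration is compared with a copy of itself that starts at the solution at time $m$. The error of the copy has mean zero, so its mixed term vanishes exactly. Its mean square is then at most a constant times $\sum_{j>m}\mu_j^2$. Since $m$ is arbitrary, this crude bound suffices, and (1) never has to be solved.

The whole proof consists of expanding two squares and applying the triangle inequality. Convergence of the mean, [1, Theorem 1], is obtained on the way.

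### B. Related work

The usual short route to such theorems is the Lyapunov drift argument; see Gower et al. [3] and the survey of Chen and Maguluri [4]. It bounds the second moment of the stochastic gradient in terms of the error, absorbs part of this bound into the drift, and arrives at (1). For general step sizes it ends with a lemma on numerical sequences [5, Sec. 2.2] or with the Robbins–Siegmund theorem [6]. Chandak's elementary analysis [7], designed for arbitrary norms, also solves a drift recursion.

The closest work is the bias–variance decomposition for least squares, as in Défossez and Bach [8] and especially Jain et al. [9, Sec. 3.1]. For a constant step size, [9] contains our splitting with $m=0$, the mean-square contraction, and the vanishing of the mixed term. We take these ideas from there.

Restarting a noise recursion at a later time is also a known device. Tsitsiklis [10] uses it for asynchronous iterations, and Butyrin et al. [11] use it for Gaussian approximation. A numerical sum is cut at a late index in [1, eq. (110)].

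Our contribution is to make the bias–variance split itself at a late time, which renders the analysis of (1) unnecessary. We claim only this simplification, and not the theorems or the individual devices.

### C. Organization of the paper

Sections II and III recall the problem and the method. Section IV states the results, and Section V compares the proof with the earlier ones. All proofs are in the Appendix, and none relies on a cited result.

## II. PROBLEM FORMULATION

### A. Theoretical best approximation

Let $X$ be a random input, $f$ an unknown function, and $\Phi=[\phi_1,\dots,\phi_M]$ a row of basis functions. A vector $\hat u$ minimizing $E((\Phi(X)u-f(X))^2)$ satisfies

$$A\hat u=b,\qquad A=E(\Phi(X)^T\Phi(X)),\quad b=E(\Phi(X)^Tf(X)). \tag{2}$$

### B. Stochastic approximation

At step $k$, the expectations in (2) are replaced by averages over a fresh set of samples. This gives a random matrix $A_k$ and a random vector $b^k$.

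We write $|x|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For a random vector $z$, we put

$$\|z\|=(E|z|^2)^{1/2}.$$

## III. PRECONDITIONED STOCHASTIC GRADIENT METHOD

Fix a preconditioning matrix $B$, a constraint matrix $C$, and a weight $\gamma\ge0$. With deterministic step sizes $\mu_k>0$, the PSGM is

$$u^k=u^{k-1}+\mu_k\Psi(b^k-A_ku^{k-1}),\qquad \Psi=(B+\gamma C)^{-1}. \tag{3}$$

The requirement on $B$ in [1, eq. (54)] is that it be invertible with

$$x^TB^{-1}Ax>0\quad\text{whenever }|x|=1. \tag{4}$$

In particular, $A$ is invertible and $\hat u$ is unique.

## IV. CONVERGENCE ANALYSIS

### A. Assumptions

We assume the following.

1. The vector $u^0$ and the pairs $(A_1,b^1),(A_2,b^2),\dots$ are independent.
2. $E(A_k)=A$ and $E(b^k)=b$ for all $k$.
3. $\|u^0\|$, $\sup_k\|b^k\|$ and $K=\sup_kE\|A_k\|_F^2$ are finite.

Within a pair, $A_k$ and $b^k$ may depend on each other in any way.

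These assumptions cover the i.i.d. sample sets of [1]. The formal list [1, eq. (62)] expresses independence by requiring $u^{k-1}$ and its products to be independent of the current noise and its products. That version reduces to ours. Under it, (3) determines the first two moments of $u^k$ from those of $u^{k-1}$ and the law of $(A_k,b^k)$. Replacing $u^0$ and the pairs by independent copies therefore changes none of these moments, and the theorems concern only these moments.

### B. Restarted process

Subtracting $\hat u$ from (3), we find that the error $e^k=u^k-\hat u$ obeys

$$e^k=T_ke^{k-1}+\mu_k\xi^k,\qquad T_k=I-\mu_k\Psi A_k,\quad \xi^k=\Psi(b^k-A_k\hat u). \tag{5}$$

By (2) and the assumptions, $E(\xi^k)=0$ and $\sigma=\sup_k\|\xi^k\|$ is finite. The one lemma we need concerns $T_k$ alone.

**Lemma 1.**

*Assume (4). There are constants $\gamma_0,\mu_0,\lambda>0$ such that, for $0\le\gamma\le\gamma_0$ and $0<\mu_k\le\mu_0$, every square-integrable random vector $z$ independent of $A_k$ satisfies*

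$$\|T_kz\|^2\le(1-\lambda\mu_k)\|z\|^2. \tag{6}$$

Now fix a time $m\ge0$, and define for $k>m$

$$\begin{aligned}
p^k&=T_kp^{k-1}, & p^m&=e^m,\\
q^k&=T_kq^{k-1}+\mu_k\xi^k,\qquad & q^m&=0.
\end{aligned} \tag{7}$$

Adding the two lines shows that $e^k=p^k+q^k$. Here $q^k$ is the error of the PSGM restarted from $\hat u$ at time $m$, and $p^k$ is the difference between the two runs. The restart is only a tool of the analysis, and the algorithm is unchanged.

### C. Mean analysis

The restarted run is unbiased, and Lemma 1 drives the difference $p^k$ to zero. This gives the first theorem of [1].

**Theorem 1.**

*Assume (4), and take $\gamma_0,\mu_0$ from Lemma 1. Let $0\le\gamma\le\gamma_0$, $0<\mu_k\le\mu_0$ and $\sum_k\mu_k=\infty$. Then $E(e^k)\to0$.*

### D. Mean-square analysis

Because the restarted run is unbiased, step $k$ adds at most $\sigma^2\mu_k^2$ to its mean-square error. This gives the main theorem of [1].

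**Theorem 2.**

*Under the hypotheses of Theorem 1, suppose also that $\sum_k\mu_k^2<\infty$. Then $E|e^k|^2\to0$, and hence $E(e^ke^{kT})\to0$.*

### E. General positive definite preconditioners

The same proof works in the norm defined by the preconditioner, where (4) and the restriction on $\gamma$ are not needed. Square summability can also be weakened to $\mu_k\to0$. The choice of norm is standard (see, e.g., [12]), and so is the weaker step-size condition [5]. The following supplement is not used for Theorems 1 and 2.

**Theorem 3.**

*Let $A$ and $B$ be symmetric positive definite, with least eigenvalues $\alpha$ and $\beta$, and let $C$ be symmetric positive semi-definite. Let $0<\mu_k\le\alpha\beta/K$, $\sum_k\mu_k=\infty$ and $\mu_k\to0$. Then $E|e^k|^2\to0$ for every $\gamma\ge0$.*

In particular, the method converges for the matrices in [1, eq. (55)], which violate (4).

## V. COMPARISON OF PROOFS

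The table lists what each short route must do to reach Theorem 2 for arbitrary admissible step sizes.

| Task | Drift argument [3]–[5] | Split at time 0, adapted from [9] | Split at time $m$ |
|---|---|---|---|
| One-step estimate | For the full iteration | For $T_k$ alone | For $T_k$ alone |
| Mixed term | Bounded and absorbed | Zero | Zero |
| Accumulated noise | Recursion (1) | Recursion (1) | At most $\sigma^2\sum_{j>m}\mu_j^2$ |
| Passage to the limit | Convergence lemma for (1) | Convergence lemma for (1) | Tail of a convergent series |

The first two routes must balance contraction against noise. In effect, they must prove that

$$\sum_{j\le k}\mu_j^2\prod_{j<i\le k}(1-c\mu_i)\to0,$$

which involves both step-size conditions at once. At the cost of the definition (7), the restart separates the two conditions. Divergence of $\sum\mu_k$ is used only for $p^k$, which has no additive noise. Convergence of $\sum\mu_k^2$ is used only for $q^k$, for which the bound $\|T_kz\|\le\|z\|$ is enough.

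## VI. CONCLUSION

Both convergence theorems of [1] follow from comparing the PSGM with a copy restarted at the best approximation. The original run approaches the copy, and a copy started late enough has a uniformly small mean-square error.

## APPENDIX

**Proof of Lemma 1.**

Let $2\lambda>0$ be the minimum of $x^TB^{-1}Ax$ on the unit sphere. Near $\gamma=0$, the matrix $\Psi$ exists and is continuous in $\gamma$, and $K$ is finite. Hence there are $\gamma_0,L>0$ such that

$$x^T\Psi Ax\ge\lambda|x|^2,\qquad E|\Psi A_kx|^2\le L|x|^2$$

for all $x$, all $k$ and all $\gamma\in[0,\gamma_0]$. Put $\mu_0=\lambda/L$. Since $z$ is independent of $A_k$,

$$\begin{aligned}
\|T_kz\|^2&=\|z\|^2-2\mu_kE(z^T\Psi Az)+\mu_k^2\|\Psi A_kz\|^2\\
&\le(1-2\lambda\mu_k+L\mu_k^2)\|z\|^2\le(1-\lambda\mu_k)\|z\|^2.\qquad\blacksquare
\end{aligned}$$

**Proof of Theorem 1.**

Fix any $m\ge0$. The vectors $e^{k-1},p^{k-1},q^{k-1}$ depend only on $u^0$ and the first $k-1$ pairs, so they are independent of $(A_k,b^k)$. By Lemma 1 and induction, they are square-integrable. Repeated use of (6), with $1-t\le\exp(-t)$, gives

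$$\|p^k\|^2\le\exp\Big(-\lambda\sum_{j=m+1}^k\mu_j\Big)\|e^m\|^2\to0\qquad(k\to\infty). \tag{8}$$

Also $E(q^k)=E(T_k)E(q^{k-1})$ and $q^m=0$, so

$$E(q^k)=0\qquad(k\ge m). \tag{9}$$

Therefore $|E(e^k)|=|E(p^k)|\le\|p^k\|\to0$. $\blacksquare$

**Proof of Theorem 2.**

Fix $m\ge0$. By independence and (9), the two terms that make up $q^k$ in (7) are orthogonal:

$$E\big((T_kq^{k-1})^T\xi^k\big)=E(q^{k-1})^T\,E(T_k^T\xi^k)=0. \tag{10}$$

The last expectation exists because $T_k$ and $\xi^k$ are square-integrable. Together with (6), this gives

$$\|q^k\|^2=\|T_kq^{k-1}\|^2+\mu_k^2\|\xi^k\|^2\le\|q^{k-1}\|^2+\sigma^2\mu_k^2.$$

Since $q^m=0$, we have $\|q^k\|^2\le\sigma^2\sum_{j>m}\mu_j^2$ for every $k\ge m$. By (8),

$$\limsup_{k\to\infty}\|e^k\|\le\limsup_{k\to\infty}\big(\|p^k\|+\|q^k\|\big)\le\sigma\Big(\sum_{j>m}\mu_j^2\Big)^{1/2}.$$

The left side does not depend on $m$, and the right side tends to zero as $m\to\infty$. Thus $\|e^k\|\to0$. Finally, $\|E(e^ke^{kT})\|_F\le E|e^k|^2\to0$. $\blacksquare$

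**Proof of Theorem 3.**

Let $P=B+\gamma C$, whose eigenvalues are at least $\beta$, and put $\|z\|_P^2=E(z^TPz)$. In this proof, set $\lambda=\alpha/\lambda_{\max}(P)$ and $\sigma=\sup_k\|\xi^k\|_P$. For square-integrable $z$ independent of $A_k$,

$$\begin{aligned}
\|T_kz\|_P^2&=\|z\|_P^2-2\mu_kE(z^TAz)+\mu_k^2E\big((A_kz)^TP^{-1}A_kz\big)\\
&\le\|z\|_P^2-\mu_k(2\alpha-\mu_kK/\beta)\|z\|^2\le(1-\lambda\mu_k)\|z\|_P^2.
\end{aligned}$$

Taking $z\ne0$ shows that $1-\lambda\mu_k\ge0$. Now (8) holds in the norm $\|\cdot\|_P$, and (9) is unchanged. The mixed term in (10) becomes $E(q^{k-1})^TE(T_k^TP\xi^k)$, which is again zero. With $R_m=(\sigma^2/\lambda)\sup_{j>m}\mu_j$, we obtain

$$\|q^k\|_P^2\le(1-\lambda\mu_k)\|q^{k-1}\|_P^2+\lambda\mu_kR_m\qquad(k>m).$$

Induction from $q^m=0$ gives $\|q^k\|_P^2\le R_m$. Hence $\limsup_k\|e^k\|_P^2\le R_m$ for every $m$. Since $R_m\to0$ and $\beta\|e^k\|^2\le\|e^k\|_P^2$, the result follows. $\blacksquare$

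## REFERENCES

[1] H. Jiang, G. Huang, P. Wilford and L. Yu, "Constrained and preconditioned stochastic gradient method," arXiv:1508.07649, 2015.

[2] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.*, vol. 22, pp. 400–407, 1951.

[3] R. M. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin and P. Richtárik, "SGD: General analysis and improved rates," in *Proc. ICML*, 2019, arXiv:1901.09401.

[4] Z. Chen and S. T. Maguluri, "Non-asymptotic convergence of stochastic iterative algorithms: A Lyapunov framework," arXiv:2605.31309, 2026.

[5] B. T. Polyak, *Introduction to Optimization*. New York: Optimization Software, 1987.

[6] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. Academic Press, 1971, pp. 233–257.

[7] S. Chandak, "Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach," arXiv:2607.17595, 2026.

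[8] A. Défossez and F. Bach, "Constant step size least-mean-square: Bias-variance trade-offs and optimal sampling distributions," arXiv:1412.0156, 2014.

[9] P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, V. K. Pillutla and A. Sidford, "A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares)," arXiv:1710.09430, 2017.

[10] J. N. Tsitsiklis, "Asynchronous stochastic approximation and Q-learning," *Machine Learning*, vol. 16, pp. 185–202, 1994.

[11] B. Butyrin, E. Moulines, A. Naumov and S. Samsonov, "Sharp Gaussian approximation for Polyak–Ruppert averaged linear stochastic approximation," arXiv:2611.15442, 2026.

[12] M. Scott et al., "Design criteria for SGD preconditioners: Local conditioning, noise floors, and basin stability," arXiv:2511.19716.
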